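\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dft}{\operatorname{def}}

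\title{Sharp Phase Transitions for Sum-of-Squares\\ Beyond Ellipsoid Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellipsoid fitting is the degree-$2$ Sum-of-Squares (SoS) relaxation of Planted Affine Planes, the question of whether $m$ random points in dimension $d$ lie on two parallel hyperplanes. We locate the phase transition at degree $4$ for the Boolean version of this problem, where the points and the unknown normal are sign vectors. For an explicit constant $\alpha_*\approx 0.0795$ and every fixed $\eps>0$, with high probability,
\begin{enumerate}
\item for $m\le(\alpha_*-\eps)d^2$, a degree-$4$ pseudo-expectation satisfies all $m$ equations exactly;
\item for $m\ge(\alpha_*+\eps)d^2$, degree-$4$ SoS refutes the equations.
\end{enumerate}
More generally, for every fixed $k\ge2$ we find the exact constant at which degree-$2k$ SoS starts to refute $\Theta(d^k)$ random multilinear equations of degree $k$ over the hypercube. We do so for equations given by random sign vectors and for equations with independent sign coefficients.
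\end{abstract}

\section{Introduction}

How many random equations does a given level of the Sum-of-Squares hierarchy need before it can prove that they have no solution? A standard test case is \emph{Planted Affine Planes} \cite{GJJPR20}. Given random $v_1,\dots,v_m\in\R^d$, the task is to refute the existence of $x\in\{\pm1\}^d$ with
\begin{equation}\label{eq:pap}
\langle v_i,x\rangle^2=d\qquad\text{for all } i\in[m].
\end{equation}
Already $O(d)$ equations rule out a solution, but the known SoS refutations of constant degree need order $d^2$.

Dropping the Boolean constraint and replacing $xx^\top$ by a positive semidefinite matrix turns \eqref{eq:pap} into ellipsoid fitting \cite{SCPW12}. For Gaussian points this program has a sharp transition at $d^2/4$. That was proved recently by de la Cerda, Potechin, Tulsiani and Xu \cite{CPTX26}, by Misiakiewicz and Wen \cite{MW26}, and by Koehler and Sohn \cite{KS26}. The constant has a geometric explanation: the constraints behave like a uniformly random subspace, and the semidefinite cone has half the statistical dimension of its ambient space.

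Much less is known above degree $2$. For Gaussian or Boolean points, Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR20} proved that degree $d^{\Omega(\eps)}$ fails when $m\le d^{3/2-\eps}$. For quadratic equations with independent Gaussian coefficients, Hsieh and Kothari \cite{HK22} located the degree-$2$ threshold at $d^2/4$ and proved that degree $4$ fails up to $d^2/\operatorname{polylog}d$. Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP24} obtained nearly optimal exponents for the related problem of non-Gaussian component analysis. To our knowledge, no sharp constant was known for refuting such systems above degree $2$.

The obstacle is structural. At degree $4$ the moment matrix has order $d^4$ entries and must obey the deterministic symmetries of a $4$-tensor. Each equation imposes order $d^2$ linear constraints on it, and the whole input consists of only order $d^3$ random bits. The feasible subspace is therefore far from uniformly random.

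\paragraph{Our Results}
Fix $k\ge2$, and put $N=\binom dk$ and $\ell=\frac12\binom{2k}{k}$. We study the system
\[
x\in\{\pm1\}^d,\qquad g_i(x):=\sum_{|S|=k}a_i[S]\,x^S=0\quad(i\in[m]),
\]
where $x^S=\prod_{j\in S}x_j$, in two models labelled by a parameter $\nu$.
\begin{enumerate}
\item \textbf{Dense model} ($\nu=1$): the $a_i[S]$ are independent uniform signs.
\item \textbf{Point model} ($\nu=2$): $a_i[S]=v_i^S$ for independent uniform $v_i\in\{\pm1\}^d$. Here $g_i$ is the $k$-th Krawtchouk polynomial of $\langle v_i,x\rangle$, so the system places the points on $k$ parallel hyperplanes. For $k=2$ it is exactly \eqref{eq:pap}.
\end{enumerate}
A degree-$2k$ \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $2k$, modulo $x_j^2=1$, with $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le k$. It \emph{satisfies the system} if $\pE[g_iq]=0$ for all $i$ and all $q$ with $\deg q\le k$. SoS refutes the system if there is no such $\pE$. Below degree $2k$ the uniform distribution on the cube passes all the corresponding tests, so $2k$ is the first degree at which refutation is possible.

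Let $\xi$ have the semicircle law on $[-2,2]$. For $\gamma\in(0,1)$ define $u\in(0,2)$ and $\Psi_\nu(\gamma)$ by
\begin{equation}\label{eq:psi}
u=(1-\gamma^\nu)\,\E(\xi+u)_+,\qquad \Psi_\nu(\gamma)=(1-\gamma)^2\,\E\big[\xi\,(\xi+u)_+\big].
\end{equation}
The function $\Psi_\nu$ decreases strictly from $1$ to $0$ (Lemma~\ref{lem:scalar}). Let $\gamma_*=\gamma_*(k,\nu)$ be the solution of
\[
\Psi_\nu(\gamma_*)=1-1/\ell .
\]

\begin{theorem}[Main theorem for the positive side]\label{thm:pos}
Fix $k\ge2$, $\eps>0$ and either model. If $m\le(\gamma_*-\eps)N$, then with probability $1-o_d(1)$ some degree-$2k$ pseudo-expectation satisfies the system.
\end{theorem}

\begin{theorem}[Main theorem for the negative side]\label{thm:neg}
Fix $k\ge2$, $\eps>0$ and either model. If $m\ge(\gamma_*+\eps)N$, then with probability $1-o_d(1)$ degree-$2k$ SoS refutes the system. Moreover, if $m=\lfloor\gamma_0N\rfloor$ for a fixed $\gamma_0\in(\gamma_*,1)$, then with probability $1-o_d(1)$ every degree-$2k$ pseudo-expectation has $\frac1m\sum_i\pE g_i^2\ge cN$, where $c=c(k,\gamma_0)>0$.
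\end{theorem}

\begin{corollary}
Degree-$4$ SoS has a sharp transition at $\frac12\gamma_*(2,2)\,d^2\approx0.0795\,d^2$ equations for Boolean Planted Affine Planes. For dense quadratic equations with sign coefficients the transition is at $\frac12\gamma_*(2,1)\,d^2\approx0.054\,d^2$.
\end{corollary}

\begin{remark}
The two models have the same coefficient covariance but different thresholds. As $k\to\infty$ we have $\gamma_*(k,1)\sim1/(6\ell)$ and $\gamma_*(k,2)\sim1/(2\ell)$. Thus replacing rank-one constraints by independent coefficients, which predicts $d^2/4$ correctly, gives the wrong constant here. Our theorems concern sign inputs and degree exactly $2k$. We do not determine the threshold for Gaussian points, the thresholds at higher degrees, or the width of the transition.
\end{remark}

\paragraph{Related Work}
Our starting point is the explicit witness of \cite{CPTX26}, which builds on the work of Potechin and Xu \cite{PX26} on the Lov\'asz theta function. From these papers we take the following plan: apply a positive function to a recursively defined inner matrix, read orthogonal polynomials as concatenated shapes, and control the recursion through its variance. Shapes and separators are the language of graph matrices \cite{AMP16}. Norm bounds without logarithmic loss were used for ellipsoid fitting in \cite{HKPX23} and for the degree-$4$ clique relaxation in \cite{XFQT26}. That permuting tensor indices creates semicircular and free matrices goes back to work on partial transposes \cite{Aub12,MP19}. We also use the Fock space picture of free probability \cite{VDN92} and the positivity of the free Mehler kernel \cite{BKS97}. Our expansion in $d^{-1/2}$ is in the spirit of the polynomial method of \cite{CGTV24}. All random matrix estimates that we need are proved below.

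\paragraph{Roadmap of Our Work}
Section~\ref{sec:overview} describes the witnesses. Section~\ref{sec:symbols} bounds spectra of graph matrices through limiting operators, and Section~\ref{sec:words} computes these operators for concatenated shapes. Section~\ref{sec:inner} constructs the inner matrix. Section~\ref{sec:refute} proves Theorem~\ref{thm:neg}. Section~\ref{sec:correct} enforces the equations exactly and proves Theorem~\ref{thm:pos}.

\paragraph{Notation}
Feasibility is monotone in $m$, so we assume $m=\lfloor\gamma_0N\rfloor$ for a fixed $\gamma_0\in(0,1)$. We write $\gamma=m/N$ and $p=1-\gamma$. Constants may depend on $k$ and $\gamma_0$, and $\tO$ hides powers of $\log d$. Claims about random matrices hold with probability $1-o_d(1)$. We write $\|\cdot\|_{sp}$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We also use the following.
\begin{enumerate}
\item $G$ is the $N\times m$ matrix $G[S,i]=a_i[S]/\sqrt N$. We put $A=GG^\top$ and let $P$ be the projection onto $\ker A$.
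\item $\cU$ is the space of $N\times N$ matrices $K$ such that $K[S,T]$ vanishes when $S\cap T\ne\emptyset$ and otherwise depends only on $S\cup T$. The orthogonal projection onto $\cU$ is $\Pi$.
\item $\cX=\ell\,\Pi-\mathrm{Id}$ is the \emph{crossing operator}.
\end{enumerate}

\section{Technical Overview}\label{sec:overview}

\subsection{The Two Witnesses}

\begin{proposition}\label{prop:witness}
\begin{enumerate}
\item If $F\in\beta I+\cU$ with $\beta>0$, $F\succeq0$ and $AF=0$, then some degree-$2k$ pseudo-expectation satisfies the system.
\item Let $Y$ be symmetric and supported on disjoint pairs, with $\Pi Y=0$. If $Y-\delta I+CA\succeq0$ with $\delta,C>0$, then every degree-$2k$ pseudo-expectation has $\sum_i\pE g_i^2\ge\delta N^2/C$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), set $\pE x^{S\cup T}=F[S,T]/\beta$ for disjoint $k$-sets $S,T$, and $\pE x^R=0$ for $0<|R|<2k$. The moment matrix is the direct sum of an identity matrix and $F/\beta$. The condition $\pE[g_ix^T]=0$ is automatic for $|T|<k$, and for $|T|=k$ it says $G^\top F=0$.

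For (2), let $\mathbf x=(x^S)_{|S|=k}$. On the cube we have $\mathbf x^\top Y\mathbf x=0$, $\mathbf x^\top\mathbf x=N$ and $\mathbf x^\top A\mathbf x=\sum_ig_i^2/N$. Now apply $\pE$ to the sum of squares $\mathbf x^\top(Y-\delta I+CA)\mathbf x$.
\end{proof}

\subsection{Overview of the Construction}

A $2k$-set can be divided into two $k$-sets in $\ell$ ways, which we call \emph{channels}. For a symmetric matrix $Z$ supported on disjoint pairs, $\cX Z$ is the sum of the $\ell-1$ copies of $Z$ obtained by moving it into the other channels. The two combinations we need are
\begin{equation}\label{eq:two}
Z+\cX Z\in\cU,\qquad \Pi\Big(Z-\frac{\cX Z}{\ell-1}\Big)=0 .
\end{equation}
The key combinatorial fact is that a shape which factors as a concatenation in one channel factors in no other. Hence, when $Z$ consists of concatenations, $\cX Z$ is a semicircular matrix that is free from $A$, with $\ell-1$ times the variance of $Z$.

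We look for a witness of the form $P f(PQP/\sqrt p)P$, where $f$ is close to a multiple of $(x+u)_+$. Its expansion in shapes reads $F_0+c_1Q+Z$. Here $F_0$ already lies in $\R I+\cU$, and $Z$ collects the concatenations. We then choose $Q$ recursively as a multiple of $\cX Z$, so that one of the two relations in \eqref{eq:two} applies. When $Q$ has variance one, $c_1\approx\Psi$ and $Z$ has variance about $\Psi-\Psi^2$, where $\Psi=\Psi_\nu(\gamma)$. The primal recursion converges if $\Psi>1-1/\ell$, and the dual recursion converges if $\Psi<1-1/\ell$. The point model differs in one way only: its simplest shape $\sum_iv_i^{S\cup T}$ already lies in $\cU$ and joins $F_0$.

\subsection{Spectral Edges and Exact Constraints}

Two difficulties remain. First, we need spectral edges for sums of shapes of polylogarithmic size. Instead of counting closed walks, we let a random matrix act by multiplication on the Hilbert space spanned by all shapes. Up to a small error this action is a sum of creation and annihilation operators, whose spectrum can be read off.

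Second, the primal construction gives $AF=0$ only to leading order. Correcting it means inverting a Gram operator of dimension $\Theta(d^{2k})$, which we show is well conditioned when $\gamma<1/(2\ell)$. Conditioning alone controls only the Frobenius norm of the correction. To control its spectral norm, we track a \emph{defect} of shapes through the Neumann series for the inverse.

\section{Graph Matrices and Their Symbols}\label{sec:symbols}

\subsection{Ribbons and Shapes}

Elements of $[d]$ are \emph{circles}, of weight $1$. Elements of $[m]$ are \emph{squares}, of weight $k$. Put $s=k$ in the dense model and $s=1$ in the point model. A \emph{hyperedge} is a pair $(i,T)$ consisting of a square and a set of $s$ circles. Hyperedges carry independent uniform signs $\chi_{i,T}$, and in both models $a_i[S]=\prod_{T\subseteq S,|T|=s}\chi_{i,T}$.

Rows and columns will be indexed by squares, by $k$-sets, or by tuples of at most three $k$-sets. A \emph{ribbon} $R=(U,V,E)$ consists of a row index, a column index and a set of hyperedges. It stands for the matrix whose only nonzero entry is $\prod_{e\in E}\chi_e$, in position $(U,V)$. Its \emph{degree} is $|E|$, its \emph{boundary} consists of $U$ and $V$, and its vertices are those occurring in $U$, $V$ or $E$.

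A \emph{shape} is a ribbon up to relabelling circles and squares. Its graph matrix is the sum of its ribbons, scaled to have norm one for
\[
\|x\|_2^2:=\frac1N\,\E\|x\|_F^2=\frac1N\sum_R\hat x(R)^2 .
\]
Here $\hat x(R)$ is the coefficient of $R$ in $x$. Distinct shapes are orthogonal. For given row and column types, let $\fF$ be the abstract Hilbert space with all finite shapes as an orthonormal basis. We call an element \emph{low-degree} if its degree is at most a fixed power of $\log d$, and we identify it with the corresponding random matrix.

A \emph{splitting} of $R$ is a partition $E=E'\sqcup E''$. Its \emph{junction} is the set of vertices that lie in both pieces $(U,E')$ and $(V,E'')$. The weight of the splitting is the total weight of its junction.

\subsection{A Product Inequality}

The product of $R_1=(U,V,E_1)$ and $R_2=(V,W,E_2)$ is the ribbon $(U,W,E_1\triangle E_2)$. Consider the three pieces
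\[
X_1=(U,E_1\setminus E_2),\qquad X_2=(V,E_1\cap E_2),\qquad X_3=(W,E_2\setminus E_1).
\]
The \emph{overlap} $J$ is the set of vertices lying in at least two of them. It lies in $R_1$, in $R_2$ and in their product, and it contains the junction of the splitting $(X_1,X_2)$ of $R_1$. Write $xy=\sum_jx\cdot_jy$, where $x\cdot_jy$ collects the pairs of ribbons whose overlap has weight $j$.

\begin{lemma}[Product inequality]\label{lem:product}
Let $x,y$ have degree at most $t\le\operatorname{polylog}d$. Suppose that in every ribbon of $x$ the hypergraph has at most $D$ components and each vertex lies in at most $D$ hyperedges. Then for some $C=C(k,\gamma_0,D)$,
\[
\|x\cdot_jy\|_2\le(t+2)^{C(j+1)}\,d^{(k-j)/2}\,\|x\|_2\|y\|_2 .
\]
\end{lemma}

\begin{proof}
Test against a unit vector $w\in\fF$ of degree at most $2t$. Fix an overlap $J$ with $a$ circles and $b$ squares, where $a+kb=j$. Group the hyperedges of a ribbon into \emph{classes}, joining two hyperedges when they share a vertex outside $J$. A ribbon of $x$ has at most $\kappa=D(|J|+1)$ classes, and each piece is a union of classes. So $X_1$ and $X_2$ each have at most $\kappa$ classes. Consequently any given ribbon can be written in at most $(2t+1)^\kappa$ admissible ways as $X_1\cup X_2$, as $X_2\cup X_3$, or as $X_1\cup X_3$.

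There are $\mathcal N=\binom da\binom mb$ sets of the same type as $J$. By symmetry, the ribbons containing $J$ carry at most a fraction $(t+2)^{Cj}/\mathcal N$ of the squared coefficients of each of $x$, $y$ and $w$. Apply the inequality
\[
\sum_{X_1,X_2,X_3}|\phi_1(X_1,X_2)\,\phi_2(X_2,X_3)\,\phi_3(X_1,X_3)|\le\|\phi_1\|_{\ell^2}\|\phi_2\|_{\ell^2}\|\phi_3\|_{\ell^2}.
\]
It shows that $J$ contributes at most $(t+2)^{C(j+1)}N^{-1}(N/\mathcal N)^{3/2}\|x\|_2\|y\|_2$ to $\langle w,x\cdot_jy\rangle$. Sum over $J$, and use $N\le d^k$ and $\mathcal N\ge d^j(t+2)^{-Cj}$.
\end{proof}

In particular, if $D=O(1)$ and every splitting of every ribbon of $x$ has weight at least $j_0=O(1)$, then for low-degree $x$ and $y$,
\begin{equation}\label{eq:rough}
\|xy\|_2\le\tO\big(d^{(k-j_0)/2}\big)\|x\|_2\|y\|_2 .
\end{equation}

\subsection{Symbols}

\begin{definition}
Let $x$ be low-degree. An operator $L$ on $\fF$ with $\|L\|=O(1)$ is a \emph{symbol} of $x$ if, for every fixed $C$, we have $\|xy-Ly\|_2=o(1)\|y\|_2$ uniformly over $y$ of degree at most $\log^Cd$. The operator $L$ may depend on $d$.
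\end{definition}

Symbols respect sums and products of boundedly many factors.

\begin{lemma}\label{lem:edge}
If $x$ is symmetric and has a self-adjoint symbol $L$ with $a\preceq L\preceq b$, where $a,b=O(1)$, then $a-o(1)\preceq x\preceq b+o(1)$ with high probability.
\end{lemma}

\begin{proof}
After a shift, assume $a=-b$. Let $q=\lceil\log^2d\rceil$. Multiplying the identity by $x$ a total of $q$ times gives $\E\Tr x^{2q}=N\|x^q\|_2^2\le d^{O(1)}(b+o(1))^{2q}$. Apply Markov's inequality.
\end{proof}

\paragraph{Concatenation}
If $R_1=(U,V,E_1)$ and $R_2=(V,W,E_2)$ have only the vertices of $V$ in common, their product is the \emph{concatenation} $R_1\circ R_2$. Summing over such pairs defines $x\circ y$. We use this only when $V$ is a $k$-set or a square and no vertex of $V$ disappears in the product.

A shape with $a$ circles and $b$ squares has $(d)_a(m)_b$ ribbons, divided by its number of automorphisms. So on low-degree shapes the structure constants of $\circ$ have the form $c\,(1+\tO(1/d))$, where $c\ge0$ depends on $d$ only through $\gamma$. From now on $\circ$ denotes the associative operation on $\fF$ with the constants $c$.

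\paragraph{The leading term}
Suppose that $D=O(1)$ and all splittings of ribbons of $x$ have weight at least $k$. By Lemma~\ref{lem:product},
\[
\|xy-x\cdot_ky\|_2\le\tO(d^{-1/2})\|x\|_2\|y\|_2 .
\]
In a pair counted by $x\cdot_ky$, the overlap is the junction of a splitting of weight $k$. It is therefore a $k$-set or a single square. Thus $R_1=R'\circ R''$ and $R_2=R''^{\top}\circ R'''$, and the product is $R'\circ R'''$. Either of $R'$ and $R''$ may have no hyperedges.

If $x=x'\circ x''$, then the splittings at this concatenation contribute
\begin{equation}\label{eq:leading}
(x'\circ{})\;(x''^{\top}\circ{})^*\,y .
\end{equation}
Indeed, the sum over $R''$ is the adjoint of concatenation with $x''^\top$, except that $R''$ must also avoid $R'$ outside the junction. By symmetry this changes each term by a factor $1-\tO(1/d)$. The resulting error is at most $\tO(1/d)$ times \eqref{eq:leading} with all coefficients replaced by their absolute values.

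\subsection{The Symbol of the Constraint Matrix}

Define $\iota y=G\circ y$ and $\alpha y=\gamma^{-1/2}\,G^\top\circ y$. In each case the two factors can be recovered from the concatenated ribbon. Counting labels then shows that $\iota$ and $\alpha$ are isometries, and that they do not depend on $d$.

Call a ribbon \emph{attached} if it has the form $R_G\circ R$ for a ribbon $R_G$ of $G$. Then $\pi:=\iota\iota^*$ is the projection onto the span of the attached shapes. A ribbon of $G$ has no splitting of weight less than $k$, and its only splittings of weight $k$ are the two trivial ones. By \eqref{eq:leading}, $G$ and $G^\top$ have symbols
\[
G_0=\iota+\sqrt\gamma\,\alpha^*,\qquad G_0^*=\iota^*+\sqrt\gamma\,\alpha .
\]
Clearly $(1-\sqrt\gamma)\|y\|_2\le\|G_0y\|_2\le(1+\sqrt\gamma)\|y\|_2$. So the spectrum of $A_0:=G_0G_0^*$ lies in $\{0\}\cup\mathcal I$, where $\mathcal I=[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. By Lemma~\ref{lem:edge} applied to $G^\top G$, the nonzero spectrum of $A$ lies within $o(1)$ of $\mathcal I$. We write $P_0$ for the projection onto $\ker A_0$.

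\section{Concatenated Shapes and Free Independence}\label{sec:words}

\subsection{Expanding and Prime Shapes}

For a set $B$ of squares in a ribbon, let $\partial B$ be the set of circles that lie in an odd number of the hyperedges at $B$. Note that $\partial(B\triangle B')=\partial B\triangle\partial B'$.

\begin{definition}
A ribbon whose boundary consists of two disjoint $k$-sets $U,V$ is \emph{expanding} if
\begin{enumerate}
\item each square lies in exactly $2k/s$ hyperedges;
\item each boundary circle lies in exactly one hyperedge, and each other circle in exactly two;
\item $|\partial B|\ge2k$ for every nonempty set $B$ of squares.
\end{enumerate}
It is \emph{prime} if, in addition, its only splittings of weight at most $k$ are the two trivial ones, with junctions $U$ and $V$.
\end{definition}

For a nonempty proper subset $B$ of the squares of an expanding ribbon,
\[
4k\le|\partial B|+|\partial B^c|=2k+2\,|\partial B\cap\partial B^c| .
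\]
So at least $k$ circles join $B$ to $B^c$, and in particular the ribbon is connected. Call $B$ a \emph{cut} if exactly $k$ circles do so. In that case each side is itself expanding and carries exactly $k$ boundary circles. A cut thus determines a \emph{channel}, that is, a partition of $U\cup V$ into two $k$-sets. The cut is \emph{direct} if this partition is $\{U,V\}$.

It follows that every splitting of an expanding ribbon has weight at least $k$. Those of weight $k$ are trivial, come from a direct cut, or have a single square as their junction.

\begin{lemma}\label{lem:cuts}
\begin{enumerate}
\item A concatenation of two expanding ribbons is expanding and has a direct cut.
\item All cuts of an expanding ribbon have the same channel.
\item If an expanding ribbon has a cut, then it is prime whenever its boundary is divided according to any other channel.
\item If $R_1\circ R=R_2\circ R'$ with $R_1,R_2$ expanding, then either $R_1=R_2$, or one of them is the left side of a direct cut of the other.
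\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $B_1,B_2$ are nonempty sets of squares in the two factors, then $|\partial B_1\cap\partial B_2|\le k$. Hence $|\partial(B_1\cup B_2)|\ge2k$.

(2) Suppose that two cuts have different channels. Then each of the four intersections of their sides carries a boundary circle and so is nonempty. The sizes of their sets $\partial$ therefore sum to at least $8k$. But the boundary contributes $2k$ to this sum, and each cut contributes at most $2k$. This is a contradiction.

(3) By (2) there is no direct cut. Suppose that a splitting has a single square as its junction. The side of the given cut that avoids this square is connected, so all its hyperedges lie in one piece. These hyperedges meet both the row index and the column index. So some circle lies in the junction, which is a contradiction.

(4) Let $B_1,B_2$ be the sets of squares of $R_1,R_2$, and let $V_1,V_2$ be their column indices. Then $\partial B_j=U\sqcup V_j$. The sets $\partial(B_1\setminus B_2)$ and $\partial(B_2\setminus B_1)$ have symmetric difference $V_1\triangle V_2$, and their intersection lies in $V_1\cap V_2$. Their sizes therefore sum to at most $2k$. By expansion, one of the two differences is empty, say $B_2\subseteq B_1$. If $B_2=B_1$, then $R_1=R_2$. Otherwise $|\partial B_2|=|\partial(B_1\setminus B_2)|=2k$, so $B_2$ is a direct cut of $R_1$.
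\end{proof}

\subsection{Words}

Let $h=\gamma^{-1/2}\,G\circ G^\top$. This is a single expanding shape with one square, and $\|h\|_2=1$. In the point model $h\in\cU$. In the dense model, the two hyperedges of $h$ single out one channel. In every other channel it is prime, because each hyperedge then meets both the row index and the column index.

A \emph{letter} is either $h$ or a symmetric low-degree combination of prime shapes. A \emph{word} is a concatenation of letters, and the empty word is $I$. For a letter $\lambda$, put $\sC_\lambda y=\lambda\circ y$. By Lemma~\ref{lem:cuts}(4), a ribbon has at most one initial factor that is prime or of shape $h$. Also, a ribbon with a prime initial factor is not attached, since otherwise that factor would split at a square. Hence
\begin{equation}\label{eq:toeplitz}
\sC_\lambda^*\sC_\mu=\langle\lambda,\mu\rangle\,\mathrm{Id},\qquad \sC_h=\iota\alpha,\qquad \iota^*\sC_\lambda=0\ \ \text{for }\lambda\ne h .
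\end{equation}
In particular, distinct words in orthogonal letters are orthogonal, and the norm of a word is the product of the norms of its letters.

\begin{lemma}[Crossing]\label{lem:cross}
Let $Z$ be a symmetric combination of words of length at least two. In the dense model, allow also the word $h$. Then $\cX Z$ is a symmetric combination of prime shapes, and $\|\cX Z\|_2^2=(\ell-1)\|Z\|_2^2$.
\end{lemma}

\begin{proof}
Fix $U\cup V$ and $E$. By Lemma~\ref{lem:cuts}(1,2) and the remark on $h$, at most one channel occurs in $Z$. Its two orderings have equal coefficients because $Z$ is symmetric. The matrix $\cX Z$ has this same coefficient on each of the other $2\ell-2$ ordered partitions, and zero on the original two. These ribbons are prime by Lemma~\ref{lem:cuts}(3) and the remark on $h$.
\end{proof}

For a word $w=\lambda_1\circ\dots\circ\lambda_r$, put $\mathsf D_w=\sC_{\lambda_1}^*\cdots\sC_{\lambda_r}^*$. Define $L(I)=\mathrm{Id}$ and
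\begin{equation}\label{eq:L}
L(\lambda\circ w)=\sC_\lambda L(w)+\big(\sC_\lambda^*+\mathbf 1_{\lambda=h}\,\gamma^{-1/2}\pi\big)\mathsf D_w ,
\end{equation}
and extend $L$ linearly. Thus $L(h)=(A_0-\gamma)/\sqrt\gamma$, and $\|L(w)\|=O(r+1)\|w\|_2$.

\begin{proposition}[Symbols of words]\label{prop:words}
For every low-degree word $w$ and every low-degree $y$,
\[
\|wy-L(w)y\|_2\le\tO(d^{-1/2})\|w\|_2\|y\|_2 .
\]
Moreover, for letters $\lambda,\mu$,
\begin{equation}\label{eq:rec}
L(\lambda)L(\mu\circ w)=L(\lambda\circ\mu\circ w)+\langle\lambda,\mu\rangle L(w)+\mathbf 1_{\lambda=\mu=h}\,\gamma^{-1/2}L(h\circ w).
\end{equation}
\end{proposition}

\begin{proof}
We list the splittings of weight $k$ of a ribbon of $w$. Apply Lemma~\ref{lem:cuts}(4) to one letter at a time. It shows that every direct cut falls between two consecutive letters.

Now suppose the junction is a single square. The parts of the word before and after its letter are connected, so they lie in the row piece and the column piece respectively. Hence that letter itself splits at the square. It must be $h$, split as $G\circ G^\top$.

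By \eqref{eq:leading}, the splitting after the $i$-th letter, for $0\le i\le r$, contributes
\[
\sC_{\lambda_1}\cdots\sC_{\lambda_i}\,\sC^*_{\lambda_{i+1}}\cdots\sC^*_{\lambda_r}.
\]
The splitting inside a letter $\lambda_i=h$ contributes the same product with $\gamma^{-1/2}\pi$ in place of $\sC_{\lambda_i}$. The sum of all these terms is $L(w)$. Replacing coefficients by absolute values does not change the norm of any $\sC_\lambda$, so the error is as claimed.

For \eqref{eq:rec}, the definition \eqref{eq:L} gives
\[
L(\lambda)L(\mu\circ w)-L(\lambda\circ\mu\circ w)=\big(\sC_\lambda^*+\mathbf 1_{\lambda=h}\gamma^{-1/2}\pi\big)\big(\sC_\mu L(w)+\mathbf 1_{\mu=h}\gamma^{-1/2}\pi\mathsf D_w\big).
\]
Expand the right side using \eqref{eq:toeplitz}.
\end{proof}

\subsection{The Projection as a Sum of Words}

Let $\sU_j$ be the orthonormal polynomials of the semicircle law, so that $\sU_{-1}=0$, $\sU_0=1$ and $\sU_{j+1}=x\,\sU_j-\sU_{j-1}$. Define
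\[
\sP=p\sum_{j\ge0}(-\sqrt\gamma)^j\,h^{\circ j}.
\]
Its squared coefficients sum to $p$.

\begin{lemma}\label{lem:P}
If the word $w$ does not start with $h$, then $L(\sP\circ w)=P_0L(w)$. If $\pi y=0$, then $P_0y=\sP\circ y$ and $\langle y,P_0y\rangle=p\|y\|_2^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $L(h^{\circ j}\circ w)=q_j(A_0)L(w)$, where
\[
q_j(x)=\sU_j(x')+\gamma^{-1/2}\sU_{j-1}(x'),\qquad x'=(x-1-\gamma)/\sqrt\gamma .
\]
On $\mathcal I$ we have $q_j=O(j+1)$. There the generating function is $\sum_jt^jq_j=(1+t/\sqrt\gamma)/(1-x't+t^2)$, which vanishes at $t=-\sqrt\gamma$. At the remaining point of the spectrum, $q_j(0)=(-\sqrt\gamma)^j$. So $p\sum_j(-\sqrt\gamma)^jq_j$ converges uniformly on $\{0\}\cup\mathcal I$ to the indicator of $0$. This proves the first claim.

If $\pi y=0$, then \eqref{eq:L} gives $L(h^{\circ j})y=\sC_h^jy$. This vector is orthogonal to $y$ for $j\ge1$, and the second claim follows.
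\end{proof}

\section{Analysis of the Inner Matrix \texorpdfstring{$Q$}{Q}}\label{sec:inner}

Fix a polynomial $f=\sum_j\beta_j\sU_j$ and put $\omega=1-\gamma^\nu$. Given a symmetric combination $Q$ of prime shapes, define
\[
W_0=\sP,\qquad W_{j+1}=\sP\circ Q\circ W_j,\qquad F=\sum_j\beta_j\,p^{-j/2}\,W_j .
\]
Expand $F$ into words in $h$ and $Q$, and write
\begin{equation}\label{eq:decomp}
F=F_0+c_1Q+Z[Q],\qquad c_1=p^{3/2}\beta_1,\qquad
F_0=\begin{cases}\beta_0\,p\,I&\text{(dense model)},\\ \beta_0\,p\,(I-\sqrt\gamma\,h)&\text{(point model)}.\end{cases}
\end{equation}
The remainder $Z[Q]$ is symmetric and consists of words covered by Lemma~\ref{lem:cross}. In both models $F_0\in\beta_0pI+\cU$, $\|F_0\|_2^2=p\omega\beta_0^2$ and $P_0L(F_0)P_0=\omega\beta_0P_0$. The squared coefficients of the words in $Z[Q]$ sum to
\[
\sigma=p\,\E f(\xi)^2-p\omega\beta_0^2-c_1^2 .
\]

\begin{proposition}[Construction of $Q$]\label{prop:Q}
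Let $c$ be such that $c^2(\ell-1)\sigma$ is bounded away from $1$ from below. Then there is a symmetric combination $Q\in\fF$ of prime shapes with
\[
Q=c\,\cX Z[Q],\qquad \|Q\|_2<1 .
\]
Its homogeneous parts satisfy $\sum_t\rho^t\|Q_t\|_2^2\le1$ for some constant $\rho>1$.
\end{proposition}

\begin{proof}
Every word of $Z[Q]$ that contains $Q$ contains another letter as well. So the degree-$t$ part of $Z[Q]$ depends only on $Q_1,\dots,Q_{t-1}$, and the equation defines $Q$ degree by degree. Each $Q_t$ is a combination of prime shapes by Lemma~\ref{lem:cross}.

Let $z_w$ be the coefficient of the word $w$ in $Z[Q]$, and let $n_h(w)$ and $n_Q(w)$ count its two kinds of letters. Put
\[
\varphi_\rho(S)=c^2(\ell-1)\sum_wz_w^2\,\rho^{\,n_h(w)\deg h}\,S^{n_Q(w)},\qquad S_t=\sum_{t'\le t}\rho^{t'}\|Q_{t'}\|_2^2 .
\]
Orthogonality of words and Lemma~\ref{lem:cross} give $S_{t+1}\le\varphi_\rho(S_t)$. We have $\varphi_1(1)=c^2(\ell-1)\sigma<1$. The coefficients of $\sP$ decay geometrically and $n_Q\le\deg f$, so $\varphi_\rho(1)<1$ also for some $\rho>1$. By induction, $S_t\le\varphi_\rho(1)$ for all $t$.
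\end{proof}

\paragraph{Truncation}
Let $n=\lceil\log^2d\rceil$, and let a bar denote truncation to degree at most $n$. Truncation commutes with $\Pi$ and $\cX$. Expand $F$ into words in the letters $h$ and $Q_t$. The same geometric decay shows that the series for $F$ and for $L(F)$ converge absolutely, and that the words of degree greater than $n$ contribute $e^{-\Omega(n)}$. By Proposition~\ref{prop:words}, the random matrices $\bar F$ and $\bar Q$ have symbols $L(F)$ and $L(Q)$.

\begin{proposition}[Positivity]\label{prop:positive}
We have $G_0^*F=0$. Moreover, if $a,b$ are real and $f(x)-a-bx\ge\delta$ on $[-2,2]$, then
\[
L(F)-aP_0-b\,p^{-1/2}P_0L(Q)P_0\succeq\delta P_0 .
\]
\end{proposition}

\begin{proof}
Each $W_j$ has the form $\sP\circ y$ with $\pi y=0$. By Lemma~\ref{lem:P} it lies in the range of $P_0$, so $G_0^*F=0$.

Put $r=\|Q\|_2<1$ and $X=p^{-1/2}P_0L(Q)P_0$, where $L(Q)=\sC_Q+\sC_Q^*$. The range of $\sC_Q$ is annihilated by $\pi$. So Lemma~\ref{lem:P} gives $\|P_0\sC_Q\|=\sqrt p\,r$, and hence $\|X\|\le2r$.

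For $j\ge1$, the words of $W_j$ that start with $Q$ sum to $p\,Q\circ W_{j-1}$. By \eqref{eq:rec} and Lemma~\ref{lem:P}, with $W_{-1}=0$,
\[
L(W_0)=P_0,\qquad L(W_{j+1})=P_0L(Q)L(W_j)-p\,r^2L(W_{j-1}).
\]
This is the Chebyshev recurrence, so $p^{-j/2}L(W_j)=r^j\,\sU_j(X/r)P_0$. (If $r=0$, only the term $j=0$ is present.)

Write $g=f-a-bx=\sum_jg_j\sU_j$. The operator in the statement is then $\sum_jg_jr^j\,\sU_j(X/r)P_0$. For $x,y\in[-2,2]$, the Mehler kernel
\[
\sum_jr^j\,\sU_j(x)\sU_j(y)=\frac{1-r^2}{(1-r^2)^2-r(1+r^2)xy+r^2(x^2+y^2)}
\]
is nonnegative and integrates to $1$ in $y$ against the semicircle law. Thus $\sum_jg_jr^j\sU_j(x)$ is an average of values of $g$, and it is at least $\delta$.
\end{proof}

\paragraph{Choice of the function}
Let $f_0(x)=\sqrt p\,(x+u)_+$, with $u$ as in \eqref{eq:psi}, and write $\Psi=\Psi_\nu(\gamma)$. For this function, \eqref{eq:psi} gives
\begin{equation}\label{eq:f0}
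\omega\beta_0=\sqrt p\,u,\qquad c_1=\Psi,\qquad \sigma=\Psi-\Psi^2 .
\end{equation}
For the last identity, note that $p\,\E f_0^2=\Psi+p^2u\,\E(\xi+u)_+$ and $p\omega\beta_0^2=p^2u\,\E(\xi+u)_+$.

We have $f_0\ge0$ and $f_0-\omega\beta_0-\sqrt p\,x\ge0$. Adding a small constant to $f_0$ makes both inequalities strict, because $\omega<1$. Now approximate uniformly on $[-2,2]$ by a polynomial. We obtain a fixed polynomial $f$ and a constant $\delta>0$ such that, for all large $d$,
\begin{equation}\label{eq:f}
f\ge\delta\quad\text{and}\quad f-\omega\beta_0-\sqrt p\,x\ge2\delta\qquad\text{on }[-2,2].
\end{equation}
We can also ensure that $c_1$ and $\sigma$ are as close as we wish to their values in \eqref{eq:f0}.

\section{Refutation}\label{sec:refute}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\gamma_0>\gamma_*$, so that $\Psi<1-1/\ell$. Take $c=1/((\ell-1)(1-c_1))$. By \eqref{eq:f0}, $c^2(\ell-1)\sigma$ can be made arbitrarily close to
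\[
\frac{\Psi}{(\ell-1)(1-\Psi)}<1 .
\]
So Proposition~\ref{prop:Q} applies. With $Z=Z[Q]$, set
\[
Y=F-F_0-Q=Z-(1-c_1)Q=Z-\frac{\cX Z}{\ell-1}.
\]
The truncation $\bar Y$ is supported on disjoint pairs, and $\Pi\bar Y=0$ by \eqref{eq:two}.

Proposition~\ref{prop:positive} and \eqref{eq:f} give $P_0(L(Y)-\delta)P_0\succeq\delta P_0$. The operator $L(Y)$ is bounded, and $A_0\succeq(1-\sqrt\gamma)^2(1-P_0)$. Hence $L(Y)-\delta+CA_0\succeq\delta/2$ for a large constant $C$. By Lemma~\ref{lem:edge}, $\bar Y-\delta I+CA\succeq0$. Proposition~\ref{prop:witness}(2) completes the proof.
\end{proof}

\section{Correction Primitive for the Affine Constraints}\label{sec:correct}

Throughout this section we assume $\gamma_0<1/(2\ell)$. By Lemma~\ref{lem:scalar}, this covers every $\gamma_0<\gamma_*$.

\subsection{Inverting the System of Constraints}

Let $\cT$ be the space of symmetric $N\times N$ matrices $Y$ with $PYP=0$.

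\begin{proposition}\label{prop:gap}
There is a constant $c>0$ such that, with high probability, $\|\Pi Y\|_F\ge c\|Y\|_F$ for all $Y\in\cT$.
\end{proposition}

\begin{proof}
We work with operators on $\R^N\otimes\R^N$. So the row index of a ribbon is now a pair $(U,V)$ of $k$-sets, and so is its column index. The projection $\Pi$ and the flip $(U,V)\mapsto(V,U)$ act exactly on $\fF$.

The operator $A\otimes I$ has symbol $A_0$ acting on $U$, with $V$ regarded as part of the column index. The same holds for $I\otimes A$ with the roles of $U$ and $V$ exchanged. We take these symbols at $\gamma=\gamma_0$. They are then independent of $d$, and they commute because the random operators do. Let $P_1,P_2$ be the projections onto their kernels, and let $T$ be the projection onto the flip-invariant vectors in the range of $1-P_1P_2$.

Let $\pi_0$ project onto the shapes that are attached at neither $U$ nor $V$. We have $T\preceq(1-P_1)+(1-P_2)$, so Lemma~\ref{lem:P} gives $\pi_0T\pi_0\preceq2\gamma_0$. Hence, for $y$ in the range of $T$, the vector $y'=(1-\pi_0)y$ makes an angle of at most $\arcsin\sqrt{2\gamma_0}$ with $y$.

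We claim that $\|\Pi y'\|_2^2\ge\|y'\|_2^2/\ell$. It suffices to treat each degree separately, with ribbons in a sufficiently large dimension. Attached ribbons have $U\cap V=\emptyset$. Fix $U\cup V$, the hyperedges and the column index. Suppose that two $k$-subsets $U,U'$ of $U\cup V$ are both attached.
\begin{itemize}
\item If they are disjoint, the two ordered partitions differ by the flip.
\item If they meet, they are attached to the same square. In the dense model this forces $U=U'$. In the point model, each circle of $U\cup U'$ is joined to that square only and is absent from the column index. So the two ribbons differ by a relabelling.
\end{itemize}
Thus all the ordered partitions that are attached on some side have the same coefficient in $y'$. If there are any, there are at least two. Since $\Pi$ averages over $2\ell$ ordered partitions, the claim follows.

So the angle between $y$ and the range of $\Pi$ is at most
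\[
\arcsin\sqrt{2\gamma_0}+\arccos\sqrt{1/\ell}<\pi/2 .
\]
Therefore $T(\Pi-c')T\succeq0$ for some constant $c'>0$.

Finally, choose a fixed polynomial that approximates the indicator of $0$ uniformly on $\{0\}$ and on a neighbourhood of $\mathcal I$. It approximates $P$ by a polynomial in $A$, and $P_1,P_2$ by the same polynomial in the symbols. By Lemma~\ref{lem:edge}, the projection $T_\cT$ onto $\cT$ satisfies $T_\cT(\Pi-c')T_\cT\succeq-c'/2$.
\end{proof}

\subsection{The Defect of a Ribbon}

We now return to ribbons whose indices are $k$-sets, except that one of the two may be a square. Define the \emph{defect}
\[
\dft(R)=\max\sum_{B}\Big(2k-k\cdot\mathbf 1[B\text{ contains a boundary square}]-|\partial B|\Big).
\]
The maximum is over all families, possibly empty, of disjoint nonempty sets of squares. Expanding ribbons and ribbons of $I$ have defect $0$, and $\Pi$ preserves the defect.

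All ribbons below are \emph{even}: a circle lies in an odd number of hyperedges exactly when it lies in exactly one boundary $k$-set. This holds for $I$, for $G$ and for words, and it is preserved by products and by $\Pi$.

\begin{lemma}\label{lem:defsep}
If $R$ is even and its boundary consists of two disjoint $k$-sets, then every splitting of $R$ has weight at least $k-\dft(R)/2$.
\end{lemma}

\begin{proof}
A junction $J$ of weight less than $k$ consists of circles. Let $B',B''$ be the sets of squares in the two pieces. Each circle of $U\setminus J$ lies in a hyperedge of the row piece, so $B'\ne\emptyset$. Evenness gives $\partial B'\subseteq U\cup J$. Likewise $B''\neq\emptyset$ and $\partial B''\subseteq V\cup J$. Hence $\dft(R)\ge2(k-|J|)$.
\end{proof}

Put $z=d^{-1/2}$. On elements of degree at most $n^2$, we can write left multiplication by $G$ and by $G^\top$ exactly as finite sums
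\[
\sum_{e\ge0}z^eG_e\qquad\text{and}\qquad\sum_{e\ge0}z^eG_e',\qquad\text{where } G_0'=G_0^* .
\]
For $e\ge1$, the term of \emph{order} $e$ collects the overlaps of weight $k+e$. We place the $\tO(1/d)$ discrepancy between the weight-$k$ term and the symbol in order $1$. By Lemma~\ref{lem:product}, all of these operators have norm $\tO(1)$. Right multiplication is treated by transposing.

The \emph{load} of a vertex is the number of hyperedges containing it, plus a boundary contribution. Each boundary index containing the vertex contributes $1$ if it is a circle and $k/s$ if it is a square.

\begin{lemma}\label{lem:steps}
No $G'_e$ increases the defect, and $G_e$ increases it by at most $2e$. A step of order $0$ preserves the loads of the remaining vertices, creates only vertices of load at most $2k$, and creates no component disjoint from the boundary. A step of positive order increases the maximum load, and the number of such components, by $O(1)$.
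\end{lemma}

\begin{proof}
Multiplication by $G^\top$ joins a square $b$, new or old, to the row index $U$, and makes $b$ the row index. For the set $B$ of a family that contains $b$, it replaces $\partial B$ by $\partial B\triangle U$. This lowers $|\partial B|$ by at most $k$, which the boundary term in the defect absorbs. If $b$ is new, the set $\{b\}$ contributes $0$. All other sets are unaffected.

Multiplication by $G$ joins the boundary square $b$ to a $k$-set $U'$. Say that $j$ of its circles are already present. If $b$ disappears, no new set of squares arises and the defect cannot increase. Otherwise the overlap has weight $k+j$. For the set $B$ containing $b$, we have $|\partial B\triangle U'|\ge|\partial B|+k-2j$. So the defect increases by at most $2j$.

The steps of order $0$ are built from $\iota$, $\alpha$ and their adjoints. They only exchange boundary incidences for hyperedges or conversely, which gives the second claim. Every step changes $O(1)$ hyperedges, which gives the third.
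\end{proof}

\subsection{The Exact Correction}

\begin{proposition}\label{prop:correct}
Let $\bar F$ be the truncated matrix of Section~\ref{sec:inner}. With high probability there is $\Delta\in\cU$ with $A(\bar F+\Delta)=0$ and $\|\Delta\|_{sp}=o(1)$.
\end{proposition}

\begin{proof}
Let $\cA(Y)=AY+YA$ and $\cB=\cA\Pi\cA$. On symmetric matrices, $\cA$ has range $\cT$, and its nonzero eigenvalues lie between a positive constant and $8$. By Proposition~\ref{prop:gap}, $\Omega(1)\preceq\cB\preceq64$ on $\cT$. Define
\[
\Delta=-\Pi\cA\cB^{-1}\cA\bar F=-\frac1{64}\sum_{j\ge0}\Pi\cA\Big(1-\frac{\cB}{64}\Big)^j\cA\bar F .
\]
Then $\cA(\bar F+\Delta)=0$. Since $A\succeq0$, this implies $A(\bar F+\Delta)=0$. The terms with $j\ge n$ have total Frobenius norm $e^{-\Omega(n)}d^{O(1)}=o(1)$, so we discard them.

\emph{Expansion in $z$.}
We have $G^\top\bar F=G_0^*\bar F+\sum_{e\ge1}z^eG'_e\bar F$. By Proposition~\ref{prop:positive}, $\|G_0^*\bar F\|_2=e^{-\Omega(n)}$. So this term also contributes $o(1)$ to $\Delta$ in Frobenius norm, and we discard it.

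In what remains, replace $z$ by a complex variable $\zeta$ in every multiplication by $G$ or $G^\top$. This gives polynomials $\cA(\zeta)$ and $\cB(\zeta)$ with operator coefficients, and a polynomial
\[
\Delta(\zeta)=\sum_{e\ge1}\zeta^e\Delta_e .
\]
Each $\Delta_e$ is a symmetric element of $\fF$ of degree $O(n)$ in the range of $\Pi$. It remains to bound $\|\Delta(z)\|_{sp}$.

The operator $\cA(0)$ is self-adjoint with norm at most $8$. Hence $\|1-\cB(0)/64\|\le1$. For a large constant $C$ and $|\zeta|\le n^{-C}$, it follows that $\|1-\cB(\zeta)/64\|\le1+1/n$ on elements of degree at most $n^2$. Therefore $\|\Delta(\zeta)\|_2=O(n)$ on this disc. Cauchy's estimate gives
\[
\|\Delta_e\|_2\le O(n^{Ce+1}).
\]

\emph{High orders.}
The terms with $e>k$ sum to a matrix whose expected Frobenius norm is at most $\sqrt N\cdot\tO(z^{k+1})=\tO(z)$.

\emph{Low orders.}
Let $1\le e\le k$. The ribbons of $\bar F$ have defect $0$ and load at most $2k$, and they have no component disjoint from the boundary. The first step applied to them is some $G'_{e'}$ with $e'\ge1$, which uses up at least one order and creates no defect. By Lemma~\ref{lem:steps}, every ribbon of $\Delta_e$ therefore has defect at most $2(e-1)$. At most $k$ steps have positive order, so these ribbons also have bounded load and boundedly many components.

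By Lemma~\ref{lem:defsep}, all their splittings have weight at least $k-e+1$. Now \eqref{eq:rough} gives, for low-degree $y$,
\[
\|z^e\Delta_e\,y\|_2\le\tO(z^e\cdot z^{-(e-1)})\|y\|_2=\tO(z)\|y\|_2 .
\]
So $z^e\Delta_e$ has symbol $0$, and $\|z^e\Delta_e\|_{sp}=o(1)$ by Lemma~\ref{lem:edge}.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\gamma_0<\gamma_*$, so that $\Psi>1-1/\ell$. Take $c=1/c_1$. By \eqref{eq:f0}, $c^2(\ell-1)\sigma$ can be made arbitrarily close to
\[
\frac{(\ell-1)(1-\Psi)}{\Psi}<1 .
\]
So Proposition~\ref{prop:Q} applies, and it gives $c_1Q=\cX Z$. By \eqref{eq:decomp} and \eqref{eq:two},
\[
\bar F=F_0+\bar Z+\cX\bar Z\in\beta_0\,p\,I+\cU,\qquad \beta_0\ge\delta>0 .
\]
Proposition~\ref{prop:positive} and \eqref{eq:f} give $L(F)\succeq\delta P_0$. Hence $L(F)+A_0\succeq\delta'$ for a constant $\delta'>0$. By Lemma~\ref{lem:edge}, $P\bar FP\succeq(\delta'-o(1))P$.

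Let $\Delta$ be as in Proposition~\ref{prop:correct}. Then $\bar F+\Delta\in\beta_0pI+\cU$ and $A(\bar F+\Delta)=0$. So
\[
\bar F+\Delta=P(\bar F+\Delta)P\succeq(\delta'-o(1))P\succeq0 .
\]
Proposition~\ref{prop:witness}(1) completes the proof.
\end{proof}

\appendix

\section{Deferred Scalar Calculations}

For $u\in[0,2]$, put $a(u)=\E(\xi-u)_+$ and $b(u)=\E[\xi(\xi-u)_+]$. Both functions are decreasing, and $u\,a(u)\le b(u)\le2a(u)$. By the symmetry of $\xi$, the equations \eqref{eq:psi} become
\begin{equation}\label{eq:param}
\gamma^\nu=\frac{a(u)}{u+a(u)},\qquad\Psi_\nu(\gamma)=(1-\gamma)^2\,(1-b(u)).
\end{equation}
With $u=2\cos\phi$, direct integration gives
\[
a=\frac{4\sin^3\phi}{3\pi}-\frac{2\cos\phi}{\pi}\,(\phi-\sin\phi\cos\phi),\qquad
b=\frac1\pi\Big(\phi-\frac23\sin2\phi+\frac1{12}\sin4\phi\Big).
\]

\begin{lemma}\label{lem:scalar}
The function $\Psi_\nu$ is well defined and continuous, and it decreases strictly from $1$ to $0$ on $(0,1)$. Moreover $\gamma_*<1/(2\ell)$.
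\end{lemma}

\begin{proof}
As $u$ increases from $0$ to $2$, the ratio $a/(u+a)$ decreases strictly from $1$ to $0$, and $b$ decreases from $1/2$ to $0$. This proves the first claim.

For the second, let $\gamma=1/(2\ell)\le1/6$. We need $\Psi_\nu(\gamma)<1-2\gamma$, which is equivalent to $b(u)>\gamma^2/(1-\gamma)^2$. If $u\ge6/5$, then \eqref{eq:param} gives
\[
b\ge u\,a=\frac{u^2\gamma^\nu}{1-\gamma^\nu}\ge\frac{36}{25}\cdot\frac{\gamma^2}{1-\gamma^2}>\frac{\gamma^2}{(1-\gamma)^2},
\]
because $(1+\gamma)/(1-\gamma)\le7/5$. If $u<6/5$, then $b\ge b(6/5)>0.07>1/25\ge\gamma^2/(1-\gamma)^2$.
\end{proof}

For $k=2$, solving $\Psi_\nu=2/3$ numerically gives $\gamma_*\approx0.108$ in the dense model, at $\phi\approx1.116$. It gives $\gamma_*\approx0.159$ in the point model, at $\phi\approx0.864$. As $\gamma\to0$ we have $u\to2$ and $b\sim4\gamma^\nu$. So $1-\Psi_1\sim6\gamma$ and $1-\Psi_2\sim2\gamma$, which gives the asymptotics for large $k$ stated in the introduction.

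\begin{thebibliography}{GJJPR20}

\bibitem[AMP16]{AMP16} K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

\bibitem[Aub12]{Aub12} G. Aubrun. Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices: Theory and Applications}, 2012.

\bibitem[BKS97]{BKS97} M. Bo\.zejko, B. K\"ummerer and R. Speicher. $q$-Gaussian processes: non-commutative and classical aspects. \emph{Communications in Mathematical Physics}, 1997.

\bibitem[CGTV24]{CGTV24} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

\bibitem[CPTX26]{CPTX26} S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

\bibitem[DKPP24]{DKPP24} I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

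\bibitem[GJJPR20]{GJJPR20} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. arXiv:2009.01874.

\bibitem[HK22]{HK22} J.-T. Hsieh and P. K. Kothari. Algorithmic thresholds for refuting random polynomial systems. arXiv:2110.08677.

\bibitem[HKPX23]{HKPX23} J.-T. Hsieh, P. K. Kothari, A. Potechin and J. Xu. Ellipsoid fitting up to a constant. \emph{ICALP}, 2023.

\bibitem[KS26]{KS26} F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

\bibitem[MP19]{MP19} J. A. Mingo and M. Popa. Freeness and the partial transposes of Wishart random matrices. \emph{Canadian Journal of Mathematics}, 2019.

\bibitem[MW26]{MW26} T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

\bibitem[PX26]{PX26} A. Potechin and J. Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064.

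\bibitem[SCPW12]{SCPW12} J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM Journal on Matrix Analysis and Applications}, 2012.

\bibitem[VDN92]{VDN92} D. Voiculescu, K. Dykema and A. Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.

\bibitem[XFQT26]{XFQT26} H. Xu, S. Fu, Y. Qiao and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.

\end{thebibliography}

\end{document}
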